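\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\calA{{\mathcal A}}
\def\calB{{\mathcal B}}
\def\calE{{\mathcal E}}
\def\calG{{\mathcal G}}
\def\calI{{\mathcal I}}
\def\calM{{\mathcal M}}
\def\calW{{\mathcal W}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}

\title[Limits of Pad\'e time stepping for fractional powers]
{Pad\'e Time Stepping for Fractional Powers of Elliptic Operators:
the Sharp Limit of Forward Steps and the Gain from Backward Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
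Duan, Lazarov and Pasciak solve $\calA^\alpha u=f$, $0<\alpha<1$, by time
stepping with diagonal Pad\'e approximants. We ask how small the error of
this method can be made with $n$ linear solves, when the shift is fixed below
the spectrum and both the time mesh and the degree of each step are free.
For increasing meshes, and for self-adjoint positive operators with unbounded
spectrum whose consecutive eigenvalues have ratios tending to one, we prove
that the least error in the operator norm is asymptotic to
\[
C\,n^{-\alpha/2}(\sqrt2-1)^{\sqrt{8\alpha n}}
\]
with an explicit constant $C$, and we give a mesh attaining it.
We then show that this barrier can be broken by stepping backward in time.
There exist real, non-monotone meshes in $[0,7]$ on which the unmodified
second order scheme is uniformly stable and has error at most
$\exp(-\pi\sqrt{2\alpha n}+O(n^{3/10}))$. Asymptotically, it then needs less
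than a third of the solves of the best forward scheme, and at most twice
those of best uniform rational approximation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}
Let $\calA$ be a self-adjoint operator with spectrum
$\Sigma\subset[\delta,\infty)$, where $\delta>0$. The examples we have in mind
are a second order elliptic operator on a bounded domain and its finite element
approximations. Most algorithms for
\[
\calA^\alpha u=f,\qquad 0<\alpha<1,
\]
reduce this nonlocal problem to a number of shifted local problems; see
\cite{HLM,Hofreither}. Their efficiency is measured by the error as a function
of the number of such solves.

Vabishchevich \cite{Vab} observed that, with $\calB=\calA-\delta\calI$, the
function $U(t)=(\delta\calI+t\calB)^{-\alpha}f$ solves a pseudo-parabolic
equation and joins $\delta^{-\alpha}f$ to $u=U(1)$. Duan, Lazarov and Pasciak
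\cite{DLP} approximate it by the recurrence
\begin{equation}\label{recur}
U_0=\delta^{-\alpha}f,\qquad
U_j=r_{m_j}\big((t_j-t_{j-1})\calB(\delta\calI+t_{j-1}\calB)^{-1}\big)U_{j-1},
\quad j=1,\dots,K.
\end{equation}
Here $r_m$ is the $[m/m]$ Pad\'e approximant of $(1+x)^{-\alpha}$ at $x=0$.
They use increasing meshes and a single degree $m$.

By a \emph{scheme} $S$ we mean any choice of nonnegative nodes
$t_0=0,t_1,\dots,t_K=1$ and degrees $m_j\ge1$. It is a \emph{forward scheme}
if $t_0<t_1<\dots<t_K$. The poles of $r_m$ lie in $(-\infty,-1)$, so step $j$
requires $m_j$ solves with positive definite operators $\delta\calI+t\calB$,
where $t$ is between $t_{j-1}$ and $t_j$. We define the cost and the
normalized error by
\[
n(S)=\sum_{j=1}^K m_j,\qquad
\calE(S)=\delta^\alpha\sup_{\|f\|=1}\|\calA^{-\alpha}f-U_K\|.
\]
The problem is to minimize $\calE(S)$ subject to $n(S)\le n$. The infimum over
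forward schemes is denoted by $\calE_n^+$.

\subsection{Earlier work}
For fixed $m$ and a geometrically refined mesh, the estimate of \cite{DLP} is
$O((n/\log\lambda_{\max})^{-2m})$, where $\lambda_{\max}=\max\Sigma$.
A fourth order three-level variant is studied in \cite{CV}. The closest later
work is that of Duan \cite{Duan}, who increases the degree on a geometric mesh
and obtains, for a given discrete operator, exponential convergence in $n$.
These are upper bounds for particular meshes. We know of no lower bound for
\eqref{recur} covering all meshes and degrees, other than the one valid for
all rational functions.

That bound is due to Stahl \cite{Stahl}: the error of best uniform
approximation of $x^\alpha$ on $[0,1]$ by rational functions of type $(n,n)$
is asymptotic to
\begin{equation}\label{stahl}
4^{1+\alpha}\sin(\pi\alpha)\,e^{-2\pi\sqrt{\alpha n}}.
\end{equation}
If $\Sigma=[\delta,\infty)$, the substitution $x=\delta/\lambda$ shows that no
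scheme of cost $n$ does better. Methods based on best rational approximation
attain \eqref{stahl}, cf.\ \cite{HLM}, and the quadrature of Bonito and
Pasciak \cite{BP} is also root-exponentially convergent.

Choosing nodes and degrees together is reminiscent of $hp$ approximation.
DeVore and Scherer \cite{DS} and Gui and Babu\v ska \cite{GB} found the optimal
exponential rate for piecewise polynomial approximation of a power
singularity, and the optimal mesh ratio $(\sqrt2-1)^2$; see \cite{Huy} for a
recent comparison with rational approximation. The same ratio appears below,
and the extremal problem that produces it (Lemma~\ref{l:ratio}) is theirs.

\subsection{Our contributions}
Throughout the paper,
\begin{equation}\label{const}
\begin{gathered}
\ell=\log(1+\sqrt2),\qquad \omega=e^{2\ell}=3+2\sqrt2,\\
\psi(x)=x^\alpha e^{-x},\qquad
M_\alpha=\max_{x>0}\sum_{l\in\ZZ}\psi(\omega^lx).
\end{gathered}
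\end{equation}

Our first result is the counterpart of \eqref{stahl} for forward schemes.
If $\Sigma$ contains a sequence $\lambda_k\to\infty$ with
$\lambda_{k+1}/\lambda_k\to1$, then (Theorem~\ref{t:forward})
\begin{equation}\label{main1}
\calE_n^+\sim 2(\sqrt2-1)\sin(\pi\alpha)\,M_\alpha
\Big(\frac{e^2}{8\alpha n}\Big)^{\alpha/2}(\sqrt2-1)^{\sqrt{8\alpha n}}.
\end{equation}
The errors of neighboring steps add up at the same eigenvalues, and the factor
$M_\alpha$ measures this interaction.

The lower bound depends on all local errors having one sign, and a backward
step has the other sign. Our second result (Theorem~\ref{t:backward}) is that
there are uniformly stable schemes with $m_j=1$ for all $j$, and with real
nodes in $[0,7]$, such that $n(S)\le n$ and
\begin{equation}\label{main2}
\calE(S)\le\exp\big(-\pi\sqrt{2\alpha n}+Cn^{3/10}\big)
\end{equation}
for every $\Sigma\subset[\delta,\infty)$. On increasing meshes the same second
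order scheme cannot converge faster than $n^{-2}$. Negative steps are a
classical device for raising the order of a symmetric integrator
\cite{Yoshida,BCM}. Here they give root-exponential convergence on an
unbounded spectrum.

The coefficients of $\sqrt{\alpha n}$ in the exponents of \eqref{main1},
\eqref{main2} and \eqref{stahl} are $2.49\ldots$, $4.44\ldots$ and
$6.28\ldots$, respectively. The bound \eqref{main2} is an asymptotic existence
result, and we do not prove that its exponent is optimal. Section~\ref{s:fem}
gives the leading term of the corresponding costs for finite element operators.

\section{Pad\'e approximations}

We write $c,C$ for positive constants depending only on $\alpha$ and, in lower
bounds, on $\Sigma/\delta$. For $s>0$, set
\[
g_m(s)=\alpha s+\log r_m(e^s-1),\qquad \phi(s)=\log\coth(s/4).
\]
Asymptotic formulas like the one in part (b) below are classical; see
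\cite{Elliott,AN}. We need uniformity near $s=0$ and also a lower bound valid
for all $m$ and $s$, so we give the proof.

\begin{proposition}\label{p:pade}
\begin{enumerate}[(a)]
\item For $m\ge1$ and $s>0$, we have $g_m(s)\le\alpha s$ and
\[
e^{g_m(s)}-1\ge\sin(\pi\alpha)\,e^{-(2m+1)\phi(s)}.
\]
\item As $m\to\infty$, uniformly for $0<s\le2$,
\[
e^{g_m(s)}-1=(1+o(1))\,2\sin(\pi\alpha)\,e^{-(2m+1)\phi(s)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x=e^s-1$, $\rho=e^{-\phi(s)}$ and
$\sigma(u)=\pi^{-1}\sin(\pi\alpha)u^\alpha(1-u)^{-\alpha}$. Then
\[
(1+x)^{-\alpha}=1-x\int_0^1\frac{\sigma(u)\,du}{1+xu}.
\]
Replacing the integral by the $m$-point Gauss rule for $\sigma$ gives a rational
function of type $(m,m)$ with error $O(x^{2m+1})$, which is therefore $r_m$.
The Gauss weights are positive, so $r_m(x)\le1$ and $g_m(s)\le\alpha s$.

The Gauss nodes are the zeros of the Jacobi polynomial
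$J_m(u)=P_m^{(\alpha,-\alpha)}(1-2u)$. The polynomial
$(1-J_m(u)^2/J_m(-1/x)^2)/(1+xu)$ has degree $2m-1$ and equals $1/(1+xu)$ at
these nodes. Hence
\begin{equation}\label{gauss}
r_m(x)-(1+x)^{-\alpha}
=x\int_0^1\frac{J_m(u)^2}{J_m(-1/x)^2}\,\frac{\sigma(u)\,du}{1+xu}.
\end{equation}

For the complement of $[0,1]$, the harmonic measure at $-1/x$ is
\[
d\mu(u)=\frac{\sqrt{1+x}\,du}{\pi(1+xu)\sqrt{u(1-u)}},
\]
and the Green function with pole at infinity equals $-\log\rho$ at that point.
Thus $\int\log|u-a|\,d\mu(u)=\log(\rho(a+1/x))$ for $a\in[0,1]$.
The right side of \eqref{gauss} is the $\mu$-mean of
\[
\frac{x\sin(\pi\alpha)}{\sqrt{1+x}}\,\frac{J_m(u)^2}{J_m(-1/x)^2}\,
u^{1/2+\alpha}(1-u)^{1/2-\alpha}.
\]
The geometric mean of this function is
$\sin(\pi\alpha)\rho^{2m+1}(1+x)^{-\alpha}$, so Jensen's inequality gives (a).

For (b) we use three standard facts
\cite[(4.3.3) and Theorems 8.21.7, 8.21.8]{Szego}. We have
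\[
\int_0^1J_m^2\sigma\,du\sim\frac{\sin(\pi\alpha)}{2\pi m},\qquad
J_m(-1/x)^2\sim\frac{x(1+x)^{\alpha-1/2}}{4\pi m}\,\rho^{-2m-1},
\]
the latter uniformly for $x$ in bounded subsets of $(0,\infty)$. Moreover,
$J_m^2\sigma\,du$, normalized to have mass one, converges weakly to the arcsine
law. The mean of $1/(1+xu)$ under that law is $(1+x)^{-1/2}$, and the
convergence of these means is uniform for bounded $x$ by equicontinuity.
Substitution in \eqref{gauss} gives (b).
\end{proof}

\begin{lemma}\label{l:ratio}
Let $d(s)=1-s\phi(s)/(2\ell^2)$. Then $\phi(2\ell)=\ell$,
\[
c\min\{1,(s-2\ell)^2\}\le d(s)\le C(s-2\ell)^2,
\]
and $d(s)\to1$ as $s\to0$ or $s\to\infty$.
\end{lemma}

\begin{proof}
We have $\sinh(s/2)\sinh\phi(s)=1$ and $\sinh\ell=1$. The function
$u\mapsto\log\sinh e^u$ has positive first and second derivatives. Apply
midpoint convexity at $\log(s/2)$ and $\log\phi(s)$, which lie on opposite sides
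of $\log\ell$. This gives $\sqrt{s\phi(s)/2}\le\ell$, with a deficit of at least
$c(s-2\ell)^2$ on compact sets. The limits and the upper bound follow from the
formula for $\phi$ and from $d(2\ell)=d'(2\ell)=0$.
\end{proof}

We now express the error of a scheme through $g_m$. There is no error at
$\lambda=\delta$. For $\lambda>\delta$, put $w=\delta/(\lambda-\delta)$, and let
$\calW$ be the set of values of $w$ coming from $\Sigma$. By the spectral
theorem, $\calE(S)=\sup_{\calW}|R|$, where
\begin{equation}\label{err}
R(w)=\Big(\frac w{1+w}\Big)^\alpha\big(e^{G(w)}-1\big),\qquad
G(w)=\sum_{j=1}^Kg_{m_j}\Big(\log\frac{w+t_j}{w+t_{j-1}}\Big).
\end{equation}
For a backward step, $g_m$ is given by the same formula with $s<0$.

Let $G^*$ be the sum in \eqref{err} without its first term. The exponential of
that term lies between $1$ and $1+(t_1/w)^\alpha$ by
Proposition~\ref{p:pade}(a). Consequently
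\begin{equation}\label{first}
|R(w)|\le w^\alpha\,|e^{G^*(w)}-1|+t_1^\alpha\,e^{G^*(w)}.
\end{equation}

\begin{remark}\label{r:fixed}
Fix $w\in\calW$ and consider forward schemes with all $m_j\le m$. The arguments
of the $g_{m_j}$ in \eqref{err} are positive and have the fixed sum
$\log(1+1/w)$. Proposition~\ref{p:pade}(a) and the convexity of $s^{2m+1}$ give
$\calE(S)\ge c_mK^{-2m}$. So no increasing mesh improves the order $2m$
obtained in \cite{DLP}.
\end{remark}

\section{Forward schemes and their analysis}\label{s:forward}

\begin{samepage}
The lower bound in this section uses the following condition:
\begin{equation}\label{H}
\Sigma\text{ contains a sequence }\lambda_k\to\infty
\text{ with }\lambda_{k+1}/\lambda_k\to1.
\end{equation}
\end{samepage}
By Weyl's law, it holds for the Dirichlet Laplacian on a bounded domain.
It implies that $\calW$ meets $[cw',w']$ for every $w'\in(0,1]$, and that
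$\calW$ contains a point $(1+o(1))w'$ as $w'\to0$.

We use the variable $y=-\log t$ and, in this section, \emph{number the steps
starting from $t=1$}. A forward scheme is then a partition
$0=y_0<y_1<\dots<y_K=\infty$, with degree $m_j$ on $I_j=[y_{j-1},y_j]$.
Let $s_j$ be the length of $I_j$ and, for $j<K$, let $z_j$ be its midpoint. Set
\[
\nu_j=2m_j+1,\qquad
\phi_j(w)=\phi\Big(\log\frac{w+e^{-y_{j-1}}}{w+e^{-y_j}}\Big),\qquad
\phi_j=\phi_j(0)=\phi(s_j).
\]
Differentiation gives
$\phi_j'(w)=[(w+e^{-y_{j-1}})(w+e^{-y_j})]^{-1/2}$. It follows that
\begin{align}
\phi_j(w)-\phi_j&\le2\sqrt{we^{y_{j-1}}},\label{ph1}\\
\phi_j(w)-\phi_j&\le we^{z_j}\qquad\text{if }j<K,\label{ph2}\\
\phi_j(w)-\phi_j&\ge\tfrac12\log(1+2we^{z_j})\qquad\text{if }s_j\le2.\label{ph3}
\end{align}
In the last line we used $\cosh(s_j/2)\le2$.

We write the tolerance as $e^{-E}$ and let $E\to\infty$. All $o(\cdot)$ terms
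are uniform in the scheme and in $j$. With $\beta=2\sin(\pi\alpha)M_\alpha$,
define
\[
\begin{aligned}
F(E)&=E-\alpha\log\frac E{e\ell}+\log\beta-\ell,\qquad
Y=\frac E\alpha-E^{1/3},\\
\Psi(y)&=E-\alpha y-\alpha\log\frac{E-\alpha y}\ell+\log\beta-\ell.
\end{aligned}
\]
It will turn out that $\Psi/(4\ell^2)$ is the optimal number of solves per unit
length in $y$. For $j<K$, set
\[
L_j=E-\alpha z_j,\qquad b_j=\nu_je^{z_j},\qquad
a_j=\beta\nu_j^{-\alpha}e^{L_j-\nu_j\phi_j},
\]
so that
\begin{equation}\label{ab}
2\sin(\pi\alpha)\,e^{-\nu_j\phi_j}=e^{-E}a_jb_j^\alpha/M_\alpha.
\end{equation}

Let $J$ be the last index with $y_{J-1}\le Y$. In both bounds below we shall have
$s_j\le C\log E$, and hence $L_j\ge cE^{1/3}$, for $j\le J$. For these $j$ we
measure the excess cost of a step by
\[
X_j=4\ell^2m_j-s_j\Psi(z_j).
\]
The definitions give the identities
\begin{align}
\frac{4\ell^2m_j}{s_j}&=\frac{1-1/\nu_j}{1-d(s_j)}\,\nu_j\phi_j,\label{id1}\\
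(\nu_j-1)\phi_j&=\Psi(z_j)-\log a_j-\alpha\log\frac{\nu_j\ell}{L_j}+\ell-\phi_j.
\label{id2}
\end{align}
Since $|\Psi''|\le CE^{-2/3}$ on $[0,y_J]$, the midpoint rule and a direct
integration yield
\begin{equation}\label{sum}
4\ell^2\sum_{j\le J}m_j-\sum_{j\le J}X_j
=\int_0^{y_J}\Psi\,dy+o(E)=\frac{F(E)^2}{2\alpha}+o(E).
\end{equation}

\subsection{A lower bound for all increasing meshes}

\begin{proposition}\label{p:lower}
Assume \eqref{H}. Every forward scheme with $\calE(S)\le e^{-E}$ satisfies
$\ell\sqrt{8\alpha n(S)}\ge F(E)-o(1)$.
\end{proposition}

\begin{proof}
We may assume $n(S)\le E^2/(8\alpha\ell^2)$, so $\nu_j\le CE^2$. Denote by
$G_j(w)$ the term of $G(w)$ belonging to $I_j$. These terms are positive, and
therefore
\begin{equation}\label{basic}
\Big(\frac w{1+w}\Big)^\alpha\sum_j\big(e^{G_j(w)}-1\big)\le e^{-E}
\qquad\text{for }w\in\calW.
\end{equation}

\emph{Step 1: single steps.} Keep one term of \eqref{basic} and take
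$w\in[cw',w']$ with $w'=e^{-y_{j-1}}\nu_j^{-2}$. By
Proposition~\ref{p:pade}(a) and \eqref{ph1},
\begin{equation}\label{crude}
\nu_j\phi_j\ge E-\alpha y_{j-1}-C\log E.
\end{equation}
From now on $j\le J$. Then \eqref{crude} gives $\phi(s_j)\ge cE^{-2}$, so
$s_j\le C\log E$, as announced. It also gives $\nu_j\phi_j\ge L_j-C\log E$.
Taking $w'=1/b_j$ and using \eqref{ph2} instead, we obtain $a_j\le C$.

\emph{Step 2: irregular steps are expensive.} Call $I_j$ \emph{regular} if
$|s_j-2\ell|\le E^{-1/10}$ and $\nu_j\phi_j\le L_j$. We claim that
\begin{equation}\label{excess}
\frac{X_j}{s_j}\ge
\begin{cases}1-a_j-o(1)&\text{if $I_j$ is regular},\\
c\log E&\text{otherwise}.\end{cases}
\end{equation}
For a regular interval, $\phi_j\to\ell$ and $\nu_j\ell/L_j\to1$. The claim then
follows from \eqref{id1}, \eqref{id2} and $-\log a_j\ge1-a_j$.

If $|s_j-2\ell|\le E^{-1/10}$ but $\nu_j\phi_j>L_j$, then
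$X_j/s_j\ge L_j-\phi_j-\Psi(z_j)\ge c\log E$.

Finally, let $|s_j-2\ell|>E^{-1/10}$. If $d(s_j)\ge1/2$, the fraction on the
right of \eqref{id1} is at least $4/3$. If $d(s_j)<1/2$, then $\phi_j\le C$, so
$\nu_j\ge cE^{1/3}$, while $d(s_j)\ge cE^{-1/5}$ by Lemma~\ref{l:ratio}.
In both cases the fraction is at least $1+cE^{-1/5}$. As $\Psi(z_j)\le L_j$,
\[
X_j/s_j\ge(1+cE^{-1/5})(L_j-C\log E)-L_j\ge cE^{2/15}.
\]
This proves \eqref{excess}.

\emph{Step 3: neighboring steps.} By \eqref{sum}, it suffices to show that
$\sum_{j\le J}X_j\ge-o(E)$. We may assume that this sum is at most $CE$. Since
$a_j\le C$, \eqref{excess} shows that the irregular intervals have total length
$O(E/\log E)$.

Renumber the regular intervals consecutively as $1,\dots,J_0$, where
$J_0=O(E)$. All but $o(E)$ of the gaps between consecutive ones have length at
most $(\log E)^{-1/2}$. Fix an integer $k$. For all but $o(E)$ indices $i$, we
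then have $z_{i+l}-z_i=2\ell l+o(1)$ and $\nu_{i+l}/\nu_i=1+o(1)$ for $|l|\le k$.
Hence
\[
b_{i+l}/b_i=\omega^l+o(1),\qquad |l|\le k.
\]
Let $x_*$ be a maximizer in \eqref{const}. Since $b_i\ge\nu_i\ge cE^{1/3}$,
there is $w\in\calW$ with $wb_i=x_*+o(1)$. We insert this $w$ in \eqref{basic}
and use Proposition~\ref{p:pade}(b), \eqref{ph2} and \eqref{ab} to get
\[
\sum_{|l|\le k}a_{i+l}\,\psi(\omega^lx_*)\le M_\alpha+o(1).
\]
Let $M^{(k)}=\sum_{|l|\le k}\psi(\omega^lx_*)$. Summing over $i$, and using
$a_i\le C$ for the exceptional indices, we find
\[
M^{(k)}\sum_{i=1}^{J_0}a_i\le M_\alpha J_0+o(E).
\]
Together with \eqref{excess} and $s_i=2\ell+o(1)$, this gives
\[
\sum_{j\le J}X_j\ge-CE\,(M_\alpha/M^{(k)}-1)-o(E).
\]
As $M^{(k)}\to M_\alpha$ when $k\to\infty$, the proof is complete.
\end{proof}

\subsection{An asymptotically optimal mesh}
The proof above suggests choosing the steps so that $a_j$ is close to one.

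\begin{algorithm}\label{alg}
Set $y_0=0$ and, for $j=1,2,\dots$, proceed as follows.
\begin{enumerate}[(a)]
\item While $y_{j-1}\le Y$, put $T_j=\Psi(y_{j-1}+\ell)+\ell$. Let $\nu_j$ be an
odd integer nearest to $T_j/\ell$, and define $s_j$ by $\phi(s_j)=T_j/\nu_j$.
\item While $Y<y_{j-1}\le E/\alpha+E^{1/3}$, take $s_j=2\ell$ and
$m_j=\lceil E^{1/3}\rceil$.
\item Finish with $y_K=\infty$ and $m_K=1$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{p:upper}
For every $\Sigma\subset[\delta,\infty)$, the scheme of Algorithm~\ref{alg}
satisfies $\calE(S)\le(1+o(1))e^{-E}$ and
$\ell\sqrt{8\alpha n(S)}=F(E)+o(1)$.
\end{proposition}

\begin{proof}
In (a) we have $\phi_j=\ell+O(1/L_j)$, $s_j=2\ell+O(1/L_j)$ and
$d(s_j)=O(L_j^{-2})$. Moreover,
$(\nu_j-1)\phi_j=T_j-\phi_j=\Psi(z_j)+O(1/L_j)$. Thus \eqref{id1} gives
$X_j=o(1)$, and \eqref{id2} gives $a_j=1+o(1)$. Parts (b) and (c) cost
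$O(E^{2/3})$ solves, so the formula for $n(S)$ follows from \eqref{sum}.
In (b) we have $a_j=o(1)$, because $L_j\le E^{1/3}$ and
$\nu_j\phi_j\ge2\ell E^{1/3}$.

We estimate the error by \eqref{first}. Proposition~\ref{p:pade}(b) shows that
$0\le G^*\le CE\exp(-cE^{1/3})$. The smallest positive node is at most
$\exp(-E/\alpha-E^{1/3})$, so the last term of \eqref{first} is $o(e^{-E})$.
By \eqref{ph3} and \eqref{ab},
\[
e^ER(w)\le\frac{1+o(1)}{M_\alpha}\sum_{j<K}a_j\,\psi_{\nu_j}(wb_j)+o(1),
\qquad \psi_\nu(x)=x^\alpha\Big(1+\frac{2x}\nu\Big)^{-\nu/2}.
\]
Now $\psi_\nu\to\psi$ locally uniformly, and
$\psi_\nu\le\psi_3\le C\min\{x^\alpha,x^{-1/2}\}$. Within each of the groups (a)
and (b), $b_{j+1}/b_j=\omega+o(1)$. Hence the terms with $wb_j\notin[1/Z,Z]$
have a sum that is uniformly small for large $Z$. For fixed $Z$, the other
values $\psi_{\nu_j}(wb_j)$ in a group are bounded in number and add up to at
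most $M_\alpha+o(1)$. Therefore group (a) contributes at most $1+o(1)$ to the
right side, and group (b) contributes $o(1)$, uniformly in $w>0$.
\end{proof}

\begin{theorem}\label{t:forward}
Let $0<\alpha<1$ and let $\Sigma\subset[\delta,\infty)$ satisfy \eqref{H}. Then
\[
\lim_{n\to\infty}(8\alpha n)^{\alpha/2}(1+\sqrt2)^{\sqrt{8\alpha n}}\,\calE_n^+
=2(\sqrt2-1)\,e^\alpha\sin(\pi\alpha)\,M_\alpha .
\]
\end{theorem}

\begin{proof}
Let $E_n$ be the large solution of $F(E_n)=\ell\sqrt{8\alpha n}$, and fix
$\epsilon>0$. Note that $F'(E)\to1$. Propositions~\ref{p:lower}
and~\ref{p:upper}, applied with $E_n+\epsilon$ and $E_n-\epsilon$
respectively, give
$e^{-E_n-\epsilon}\le\calE_n^+\le(1+o(1))e^{-E_n+\epsilon}$ for large $n$. Thus
\[
\calE_n^+\sim e^{-E_n}
=\beta e^{-\ell}\Big(\frac{e\ell}{E_n}\Big)^\alpha e^{-\ell\sqrt{8\alpha n}},
\]
and $E_n/\ell\sim\sqrt{8\alpha n}$.
\end{proof}

\begin{remark}
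If a forward scheme of cost at most $n$ has error $e^{-E}\le C\calE_n^+$, then
$\sum_{j\le J}X_j\le CE$ by \eqref{sum}. Step~3 shows that all but a vanishing
fraction of $[0,E/\alpha]$ is covered by regular intervals. In this sense the
mesh ratio $3+2\sqrt2$ and the linearly varying degrees
$m_j\sim L_j/(2\ell)$ are forced.
\end{remark}

\section{The second order scheme with backward steps}\label{s:backward}

In this section all degrees equal one. With $p=(1+\alpha)/2$ and
$q=(1-\alpha)/2$, we have $r_1(x)=(1+qx)/(1+px)$ and
\begin{equation}\label{g1}
g_1(s)=\tfrac1{12}\alpha(1-\alpha^2)s^3+O(s^4).
\end{equation}
A \emph{path} $\gamma$ is a finite sequence of positive nodes. We associate with
it the functional
\[
\calG_\gamma[f]=\sum_{t\to t'}
\big\{f(pt+qt')-f(qt+pt')+\alpha(f(t')-f(t))\big\},
\]
where the sum runs over its steps. The contribution of $\gamma$ to $G(w)$ is
$\calG_\gamma[f_w]$, with $f_w(t)=\log(w+t)$. A step and its reversal cancel.

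Each summand vanishes on quadratic polynomials. By Peano's theorem,
\[
\calG_\gamma[f]=\int\kappa_\gamma(\tau)f'''(\tau)\,d\tau,
\]
where each step contributes to $\kappa_\gamma$ a $C^1$ function supported between
$t$ and $t'$ and bounded by $(t'-t)^2$. For the dilated path $a\gamma$ we have
\begin{equation}\label{scale}
\kappa_{a\gamma}(\tau)=a^2\kappa_\gamma(\tau/a),\qquad
\calG_{a\gamma}[f_w]=\calG_\gamma[f_{w/a}].
\end{equation}
In terms of $H_\gamma(u)=e^{-2u}\kappa_\gamma(e^u)$, dilation becomes translation
and
\begin{equation}\label{logker}
\calG_\gamma[f_w]=2\int_\RR H_\gamma(u)(1+we^{-u})^{-3}\,du.
\end{equation}

We shall repeat a short pattern of steps geometrically, as is done with zeros
and poles in \cite{Newman,Oustaloup}. This makes $H_\gamma$ periodic away from
the ends of the path. The pattern is chosen to remove the lowest Fourier modes,
and the errors from the ends are removed by closed paths.

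\subsection{A pattern of four steps}

\begin{lemma}\label{l:pattern}
For every sufficiently small $k>0$, there is a path $\Pi$ of four steps from
$1$ to $e^k$, with nodes in $[e^{-Ck},e^{Ck}]$, such that
\[
\calG_\Pi[\log t]=0\qquad\text{and}\qquad\calG_\Pi[t^{2\pi i/k}]=0.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=k/(2\pi)$. Take the nodes
$1,e^{\epsilon x},e^{\epsilon u},e^{\epsilon(u+y)},e^k$ with real unknowns
$x,y,u$, and write $v=2\pi-u$. As $\epsilon\to0$, the quantities
$12\,\calG_\Pi[\log t]/(\alpha(1-\alpha^2)\epsilon^3)$ and
$\calG_\Pi[t^{i/\epsilon}]$ converge locally uniformly to
\[
\Theta=x^3+(u-x)^3+y^3+(v-y)^3\qquad\text{and}\qquad
\Phi=\Gamma_u(x)+e^{iu}\Gamma_v(y),
\]
respectively, where
\[
\Gamma_u(x)=e^{iqx}(1-e^{ipu})-e^{ipx}(1-e^{iqu}).
\]
It suffices to find a ball on which
$(\Theta,\Phi):\RR^3\to\RR\times\mathbb C$ has nonzero Brouwer degree at $0$.

Let $u_0=2\pi/p$, so that $v_0=-2\pi q/p\in(-2\pi,0)$. Then
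$\Gamma_{u_0}(x)=-e^{ipx}(1-e^{-iv_0})$ runs around the circle of radius
$r=|1-e^{iv_0}|>0$. The points $1,e^{ipv_0},e^{iv_0}$ are distinct and lie on a
circle. So $|1-e^{ipv_0}|$, $|1-e^{iqv_0}|$ and $r$ are the sides of a
nondegenerate triangle. It follows that the sinusoid
\[
|\Gamma_{v_0}(y)|^2=\big|(1-e^{ipv_0})-e^{i\alpha y}(1-e^{iqv_0})\big|^2
\]
takes the value $r^2$ at some $y_*$ with a nonzero derivative $\Delta$.

For each $y_j=y_*+2\pi j/\alpha$, the equation $\Phi(x,y_j,u_0)=0$ determines
$x$ modulo $2\pi/p$. Choose a solution $x_j=\sqrt q\,y_j+O(1)$. At this point
$\Phi_x=ip\Gamma_{u_0}(x_j)=-ipe^{iu_0}\Gamma_{v_0}(y_j)$. The Jacobian of $\Phi$
with respect to $(x,y)$ is therefore
$\operatorname{Im}(\overline{\Phi_x}\Phi_y)=p\Delta/2$, independently of $j$.

The function $\Phi$ and all its derivatives are bounded on $\RR^3$. Along a
subsequence $j\to\infty$, the translates $\Phi(x_j+x,y_j+y,u)$ thus converge
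locally in $C^1$ to a function $\Phi_\infty$. Also, locally uniformly,
\[
\frac{\Theta(x_j+x,y_j+y,u)}{3y_j^2}\to qu+v=-p(u-u_0).
\]
The limit map $(-p(u-u_0),\Phi_\infty)$ has a nondegenerate zero at
$(0,0,u_0)$, and so has degree $\pm1$ on a small ball about it. The degree is
stable under uniform convergence. For one large $j$, the translated ball is the
one required.
\end{proof}

\subsection{Corrections by closed paths}

\begin{lemma}\label{l:loop}
Let $C_0>0$ and let $N$ be a sufficiently large integer. Let $\kappa$ be a real
measurable function supported in $[1,2]$ with $|\kappa|\le C_0N^{-2}$. There is
a path $\gamma$ from $1$ to $1$, with nodes in $[1/2,5/2]$ and at most $CN$
steps, each of length at most $C/N$, such that
\[
\Big|\calG_\gamma[f_w]-\int\kappa f_w'''\,d\tau\Big|\le C2^{-N}(1+w)^{-3}
\qquad\text{for }w\ge0.
\]
Here $C$ depends only on $\alpha$ and $C_0$.
\end{lemma}

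\begin{proof}
For $\eta>0$, let
$\calM f(\tau)=\int_0^1\!\int_0^1f(\tau+p\eta\xi_1+q\eta\xi_2)\,d\xi_1d\xi_2$.
Given $a$ and $b$, define $x$ and $y$ by $px+qy=a$ and $qx+py=b$. Both are
within $C|a-b|$ of $a$. Adding the four terms of the closed path
$x\to y\to x+\eta\to y+\eta\to x$, we find that its functional is
\begin{equation}\label{quad}
\Big[f(\tau)-f(\tau+p\eta)-f(\tau+q\eta)+f(\tau+\eta)\Big]_{\tau=b}^{\tau=a}
=pq\eta^2\int_b^a\calM f'''\,d\tau.
\end{equation}
We combine such paths so as to reproduce the moments of $\kappa$.

\emph{Step 1: inversion of $\calM$.} Let $I=[3/4,9/4]$, and let $\PP_N$ denote
the real polynomials of degree at most $N$. We use the interior Bernstein
inequality
\begin{equation}\label{bern}
\|P^{(l)}\|_{L^1(1,2)}\le(C_1N)^l\|P\|_{L^1(I)},\qquad
P\in\PP_N,\quad 0\le l\le N,
\end{equation}
with an absolute constant $C_1\ge1$. To verify it, map $I$ onto $[-1,1]$ and put
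$T(\theta)=P(\cos\theta)\sin\theta$. For $\tau=\cos\theta\in[-2/3,2/3]$,
\[
P(\tau+z)=\sum_{j\ge0}\frac{T^{(j)}(\theta)}{j!}\,
\frac{(\arccos(\tau+z)-\theta)^j}{\sqrt{1-(\tau+z)^2}}.
\]
Only the terms with $j\le l$ contribute to the coefficient of $z^l$. Cauchy's
estimate on $|z|=1/6$ gives
$|P^{(l)}(\tau)|\le C^l\sum_{j\le l}(l!/j!)\,|T^{(j)}(\theta)|$ for $l\ge1$.
Now \eqref{bern} follows from $l!/j!\le N^{l-j}$ and the trigonometric
Bernstein inequality $\|T^{(j)}\|_{L^1}\le(N+1)^j\|T\|_{L^1}$.

On $\PP_N$ we have $\calM^{-1}=\sum_lc_l(\eta\,d/d\tau)^l$, where the $c_l$ are
the Taylor coefficients of $pqz^2/((e^{pz}-1)(e^{qz}-1))$. This function is
analytic for $|z|<2\pi$, so the $c_l$ are bounded. We take $\eta=1/(2C_1N)$ and
apply \eqref{bern} to $\calM P$ to obtain
\begin{equation}\label{inv}
\|P\|_{L^1(1,2)}\le C\|\calM P\|_{L^1(I)},\qquad P\in\PP_N.
\end{equation}

\emph{Step 2: a density with values $\pm1$.} This is the duality argument of
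Markov's moment problem \cite{KN}. By \eqref{inv}, there is a positive integer
$Z\le C$ such that the functional
\[
\calM P\mapsto(Zpq\eta^2)^{-1}\int\kappa P\,d\tau
\]
has norm at most one on $\PP_N\subset L^1(I)$. Extend it to $\PP_{N+1}$ with the
same norm, and then vary its value at $\tau^{N+1}$ until the norm is exactly
one. By the Hahn--Banach theorem, it is represented by a function $\zeta$ with
$|\zeta|\le1$. The norm is attained at some nonzero $P_*\in\PP_{N+1}$, which
forces $\zeta=\operatorname{sign}P_*$ almost everywhere. Thus
\begin{equation}\label{mom}
\int\kappa P\,d\tau=Zpq\eta^2\int_I\zeta\,\calM P\,d\tau,\qquad P\in\PP_N,
\end{equation}
where $\zeta=\pm1$ changes sign at most $N+1$ times.

\emph{Step 3: the path.} Split $I$ into $O(N)$ intervals of length at most $1/N$
on which $\zeta$ is constant. For each of them take $Z$ copies of the closed
path in \eqref{quad}, with $a,b$ the endpoints, ordered according to the sign of
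$\zeta$. Connect all these closed paths to $1$ by one path of $O(N)$ steps of
length $O(1/N)$, which is afterwards retraced and so contributes nothing. The
resulting path satisfies
\[
\calG_\gamma[f]=Zpq\eta^2\int_I\zeta\,\calM f'''\,d\tau.
\]
The Bernstein ellipse of parameter $2$ for $[1/2,5/2]$ lies in
$\operatorname{Re}\tau\ge1/4$, where $f_w'''=2(w+\tau)^{-3}$ is bounded by
$C(1+w)^{-3}$. So $f_w'''$ differs from an element of $\PP_N$ by at most
$C2^{-N}(1+w)^{-3}$ on $[1/2,5/2]$. The lemma follows from \eqref{mom}.
\end{proof}

\subsection{The mesh and its error}

\begin{proposition}\label{p:block}
Let $D$ be sufficiently large and let $L\ge D$. There is a path $\gamma$ from
$e^{-D}$ to $1$ with at most $DL/\pi^2+CD^{1/3}L$ steps such that
\begin{equation}\label{block}
|\calG_\gamma[f_w]|\le CDL\,e^{-L}(1+w)^{-3}\qquad\text{for }w\ge0.
\end{equation}
Its nodes lie in $[ce^{-D},7]$, each step satisfies $|\log(t'/t)|\le C/L$, and
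no node exceeds $C$ times a later node.
\end{proposition}

\begin{proof}
Set
\[
W=D^{1/3},\qquad
K_0=\Big\lceil\frac{DL}{4\pi^2}\Big(1+\frac{\pi^2}{W^2}\Big)\Big\rceil,\qquad
k=\frac D{K_0}.
\]
Then $c/L\le k\le C/L$ and $4\pi^2/k\ge L+\pi^2L/W^2$. Let $\gamma_0$ be the
concatenation of the paths $e^{-jk}\Pi$, $j=K_0,\dots,1$, with $\Pi$ from
Lemma~\ref{l:pattern}. Its kernel $H=H_{\gamma_0}$ vanishes outside $[-D-1,1]$.
On $[-D+1,-1]$ it coincides with the periodic $C^1$ function
$H_*(u)=\sum_{j\in\ZZ}H_\Pi(u+jk)$. Both $H$ and $H_*$ are bounded by $Ck^2$.

The Fourier coefficient of $H_*$ at the frequency $\xi_j=2\pi j/k$ is
\[
k^{-1}\int\kappa_\Pi(\tau)\,\tau^{-3-i\xi_j}\,d\tau.
\]
It is a multiple of $\calG_\Pi[\log t]$ for $j=0$, and of
$\calG_\Pi[t^{-i\xi_j}]$ otherwise. By Lemma~\ref{l:pattern}, it vanishes for
$|j|\le1$.

Define the entire function
\[
\chi(u)=\frac{\sqrt L}{\sqrt\pi\,W}\int_{-D+W}^{-W}e^{-L(u-u')^2/W^2}\,du'.
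\]
For real $u$ and $\sigma$, we have $0\le\chi(u)\le1$ and
$|\chi(u+i\sigma)|\le e^{L\sigma^2/W^2}\chi(u)$. The Gaussian tail bound gives
$1-\chi\le2e^{-L}$ on $[-D+2W,-2W]$, and $\chi\le e^{-L-4r}$ at distance $r>0$
from $[-D,0]$. We shall also use
\begin{equation}\label{weight}
(1+we^{-u})^{-3}\le\max\{1,e^{3u}\}\,(1+w)^{-3}.
\end{equation}
We split $H=\chi H_*+(H-\chi H_*)$ in \eqref{logker}.

For the first part, expand $H_*$ in its absolutely convergent Fourier series.
In the $j$th term, move the line of integration to
$\operatorname{Im}u=(\pi-k)\operatorname{sign}j$. On that line,
$|1+we^{-u}|\ge\sin(k/2)\,(1+we^{-\operatorname{Re}u})$. Hence the contribution
of $\chi H_*$ is at most
\[
Ck^{2}\,k^{-3}\,e^{\pi^2L/W^2}\,\frac D{(1+w)^3}
\sum_{|j|\ge2}e^{-2\pi|j|(\pi-k)/k}
\le\frac{CDL\,e^{-L}}{(1+w)^3}.
\]

For the second part, let $\mathcal Z=[-D-1,-D+2W]\cup[-2W,1]$. By the bounds on
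$\chi$ and \eqref{weight}, the integral over $\RR\setminus\mathcal Z$ is at most
$CDe^{-L}(1+w)^{-3}$. Split $\mathcal Z$ into $O(W)$ intervals of length at most
$\log2$. If such an interval starts at $\log a$, the kernel
$-\tau^2(H-\chi H_*)(\log\tau)$ restricted to it is supported in $[a,2a]$ and
bounded by $Ca^2L^{-2}$. Apply Lemma~\ref{l:loop} with $N=\lceil2L\rceil$,
rescaled by \eqref{scale}. Since $a\le e$, we obtain a closed path that cancels
the integral over this interval up to $Ce^{-L}(1+w)^{-3}$.

Attach each closed path to the nearest node of $\gamma_0$ by $O(L)$ steps of
logarithmic length $O(1/L)$, traversed in both directions. The resulting path
satisfies \eqref{block} and has
$4K_0+O(WL)=DL/\pi^2+O(D^{1/3}L)$ steps. Every excursion stays within a bounded
factor of its point of attachment, and $5e/2<7$. This gives the remaining
assertions.
\end{proof}

\begin{theorem}\label{t:backward}
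Let $0<\alpha<1$. For every sufficiently large $n$, there is a scheme $S$ with
at most $n$ steps, all of degree one, and with nodes in $[0,7]$ depending only
on $\alpha$ and $n$, such that
\[
\calE(S)\le\exp\big(-\pi\sqrt{2\alpha n}+Cn^{3/10}\big)
\]
for every self-adjoint $\calA\ge\delta\calI$. The product of the operators in
any run of consecutive steps of \eqref{recur} has norm at most $C$. The constant
$C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
For large $E$, set $D=E^{3/5}$, $i_*=\lceil E/(\alpha D)\rceil+1$ and
\[
L_i=E-\alpha iD+2D\ge D,\qquad 0\le i<i_*.
\]
The first step goes from $0$ to $t_1=e^{-i_*D}$, so
$t_1^\alpha\le e^{-E-\alpha D}$. Then, for $i=i_*-1,\dots,0$, we follow the path
of Proposition~\ref{p:block} with $L=L_i$, dilated by $e^{-iD}$. The number of
steps is at most
\begin{equation}\label{count}
1+\sum_{i<i_*}\Big(\frac{DL_i}{\pi^2}+CD^{1/3}L_i\Big)
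\le\frac{E^2}{2\pi^2\alpha}+CE^{8/5}.
\end{equation}

By \eqref{scale} and \eqref{block},
\[
|G^*(w)|\le CE^2\sum_{i<i_*}e^{-L_i}(1+we^{iD})^{-3}.
\]
Thus $|G^*|\le CE^3e^{-D}\le1$. Since $w^\alpha(1+we^{iD})^{-3}\le e^{-\alpha iD}$,
we also have $w^\alpha|G^*(w)|\le CE^3e^{-E-2D}$. Now \eqref{first} gives
$\calE(S)\le e^{-E}$. By \eqref{count}, we may take
$E=\pi\sqrt{2\alpha n}-Cn^{3/10}$.

It remains to prove stability. The factor of the first step lies in $(0,1]$.
A run of later steps from $t$ to $t'$ has the factor
$((w+t)/(w+t'))^\alpha e^{G'}$, where $G'$ is a partial sum of $G^*$. Here
$t\le Ct'$ by Proposition~\ref{p:block}. Adding $w\ge0$ to two nodes only
decreases their logarithmic distance, so \eqref{g1} gives
$|G'|\le C\sum_iDL_i\cdot L_i^{-3}\le C/D$.
\end{proof}

\section{Finite element approximation}\label{s:fem}

A finite element operator $\calA_h$ has a bounded spectrum, and fewer solves are
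needed once the tolerance is below $\lambda_{\max}^{-\alpha}$. We consider a
family of operators whose eigenvalues
$\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ satisfy
\begin{equation}\label{Hh}
\delta\le\lambda_1\le C_0\delta,\qquad\lambda_{k+1}\le C_0\lambda_k,
\end{equation}
with $C_0$ independent of $h$. This is the case when $\lambda_k$ is comparable to
$k^{2/d}$, as it is for conforming elements on quasi-uniform meshes in $d$
dimensions.

\begin{corollary}
Assume \eqref{Hh}, and let $E=E(h)\to\infty$ in such a way that
\[
\min\{1,\ \alpha E^{-1}\log(\lambda_{\max}/\delta)\}\to\theta\in(0,1].
\]
The least cost of a forward scheme with $\calE(S)\le e^{-E}$ is
\[
(1+o(1))\,\frac{\theta(2-\theta)}{8\alpha\ell^2}\,E^2 .
\]
With backward steps, the same accuracy is reached at a cost of at most
\[
(1+o(1))\,\frac{\theta(2-\theta)}{2\alpha\pi^2}\,E^2
\]
by a scheme in which every step except possibly the first has degree one.
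\end{corollary}

\begin{proof}
Note that $\int_0^{\theta E/\alpha}(E-\alpha y)\,dy=\theta(2-\theta)E^2/(2\alpha)$.

For the lower bound, assume $n(S)\le CE^2$, fix $\theta'<\theta$, and consider
the intervals with $y_{j-1}\le\theta'E/\alpha$. By \eqref{Hh}, the test points
used for \eqref{crude} are available in $\calW$. So \eqref{crude} holds and
$s_j\le C\log E$. Either $d(s_j)\ge1/2$ or $\nu_j\ge c(1-\theta')E$. In both
cases \eqref{id1} gives
$4\ell^2m_j\ge(1-o(1))\,s_j(E-\alpha y_{j-1})$. We sum over $j$ and let
$\theta'\to\theta$.

For the upper bounds, use Algorithm~\ref{alg} or the construction in
Theorem~\ref{t:backward}, with $E+1$ in place of $E$. Let $\tau$ be the largest
positive endpoint of an interval, respectively of a block, such that
$\tau\le\delta/\lambda_{\max}$. If there is none, then $\theta=1$ and we keep the
scheme. Otherwise we replace everything preceding $\tau$ by a single step
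$0\to\tau$ of degree $\lceil E\rceil$. For $w\in\calW$ we have
$\log(1+\tau/w)\le\log2$, and $\phi(\log2)=2\ell$. By
Proposition~\ref{p:pade}(b), this step adds $O(e^{-4\ell E})=o(e^{-E})$ to $G$.
The estimates for the retained steps are unchanged. Their cost is at most the
integral above divided by $4\ell^2$, respectively by $\pi^2$, plus $o(E^2)$.
\end{proof}

For example, if $\lambda_{\max}$ is comparable to $h^{-2}$ and the tolerance is
$h^2$, then $\theta=\alpha$. The leading terms of the two costs are
\[
\frac{2-\alpha}{2\ell^2}\log^2\frac1h\qquad\text{and}\qquad
\frac{2(2-\alpha)}{\pi^2}\log^2\frac1h .
\]

\section{Conclusions}

For spectra satisfying \eqref{H}, Theorem~\ref{t:forward} determines the best
accuracy of forward Pad\'e time stepping up to a factor $1+o(1)$. However the
mesh and the degrees are chosen, the method asymptotically needs at least
$\pi^2/(2\ell^2)=6.35\ldots$ times as many solves as best uniform rational
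approximation on $[\delta,\infty)$. With backward steps, the second order scheme
alone reduces this factor to at most $2$.

We have not determined the best exponent for non-monotone meshes. For
$\Sigma=[\delta,\infty)$, its coefficient of $\sqrt{\alpha n}$ lies between
$\pi\sqrt2$ and $2\pi$, by Theorem~\ref{t:backward} and \eqref{stahl}. We have
also not estimated the constants in Section~\ref{s:backward}, and we make no
claim that those meshes are competitive at practical tolerances.

\end{document}
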